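\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newenvironment{pf}{\par\noindent{\em Proof:}\;}{\hfill$\square$\par\medskip}

\title{Exact Conditions for Linear Control of LPV Time-Delay Systems with Unmeasured Piecewise Constant Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

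\begin{abstract}
We determine when a single linear controller with no access to the parameters can stabilize an LPV system with known pointwise state delays. The parameters range over a compact set and are piecewise constant with a sufficiently long dwell-time. The answer is a convex condition that is necessary and sufficient, with no structural assumption on the plant. When it holds, the controller can be chosen finite-dimensional and periodic. It then gives a finite $\mathcal{L}_2$-gain and tolerates small delay variations of arbitrary rate. Under an identifiability assumption, which holds for instance for state feedback with a controllable delay-free part, the condition becomes a rank test at complex values of the plant matrices. The best decay rate is then given by a formula involving a weighted Green function of the set of plants. In one example we find the exact threshold beyond which no such controller exists, although every frozen plant is spectrally controllable.
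\end{abstract}

\section{Introduction}

LPV systems with piecewise constant parameters were introduced in \cite{briat15} as a model lying between slow and arbitrarily fast parameter variation. \cite{za20} added a time-varying state delay. They proposed sufficient LMI conditions for a state-feedback gain that depends on a clock and on the parameter, and left dynamic output feedback for future work. More recent contributions include converse dwell-time theorems for the analysis of infinite-dimensional systems (\cite{bfp26}) and scheduled output-feedback designs for input delays (\cite{wu26}).

A clock is always available to a controller, but the parameter often is not. In the multi-agent example of \cite{za20}, the parameter is an eigenvalue of the graph Laplacian. No agent measures it, and it acts on the plant only through the delayed terms. This raises the question studied here: when can the clock replace the measurement of the parameter?

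For time-invariant controllers no simple answer can be expected, since simultaneous stabilizability of three plants is already rationally undecidable (\cite{bg93}). Periodic linear controllers are more powerful. They can stabilize finite sets of plants (\cite{kpt85}) and compact sets of minimal single-input single-output plants without delay (\cite{miller06}). They can also cope with sufficiently slow switching (\cite{vale09}) and with an uncertain delay in the loop of a known plant (\cite{md05}). On the negative side, compact sets of discrete-time plants may require nonlinear dynamic feedback (\cite{shw26}). We know of no earlier necessary and sufficient condition for a continuum of plants with state delays.

This paper gives such a condition, in two forms. Theorem~\ref{thm1} covers every compact family of multivariable plants with known, possibly incommensurate, state delays. It shows that the nonconvex search for an unscheduled linear output-feedback controller is equivalent to a convex problem. It also shows that whatever decay rate any such controller exceeds on the frozen plants is exceeded by a finite-dimensional periodic one under slow switching. Theorem~\ref{thm2} solves the convex problem under an identifiability assumption. Stabilization is possible exactly when the number
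\begin{equation}\label{eq:rate}
\alpha^\star=\inf\big\{V(\hat\Pi)-\re s:\ s\text{ is an uncontrollable or unobservable mode of }\hat\Pi\big\}
\end{equation}
is positive, and $\alpha^\star$ is then the supremum of the achievable decay rates. Here $\hat\Pi$ ranges over plants with \emph{complex} matrices, and $V$ is a Green function that vanishes on the given family. Keeping only the plants of the family in \eqref{eq:rate} gives the classical limit for a controller that knows the parameter (\cite{pandolfi75}). The other complex plants therefore account for the whole cost of not measuring it.

The mechanism is the following. A linear controller can multiply a stored number by an unknown plant coefficient, by sending a small probe through the plant and reading the echo. If the coefficient sits behind a delay $h$, each multiplication takes time $h$. After time $t$ the controller can thus apply polynomials of degree about $t/h$ in such coefficients, and no others. A polynomial of that degree which is small on the family cannot be large at a nearby complex plant.

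Several ingredients come from earlier work. Probing by a linear periodic controller is the method of \cite{lm02} and \cite{miller06}. The convexity argument is that of funnel causality and quadratic invariance (\cite{bv05}; \cite{rl06}), with polynomial degree in place of spatial distance. The function $V$ is a weighted version of the extremal function of \cite{siciak62}; see also \cite{bl18}. Green functions limit polynomial iterations in numerical linear algebra for the same reason (\cite{dtt98}). Solving B\'ezout equations through maximal ideals is standard (\cite{vid85}).

The results concern linear controllers and known nominal delays. The dwell-time, the tolerated delay variation, the $\mathcal{L}_2$-gain and the controller order are not optimized.

Section~2 establishes the convex condition, and Section~3 derives the rank condition and formula \eqref{eq:rate}. Section~4 contains three examples, and Section~5 lists open questions.

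We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The segment $x_t$ is defined by $x_t(\theta)=x(t+\theta)$, and segments carry the supremum norm. The letter $c$ denotes positive constants that may change from line to line. They never depend on the parameter, the initial condition or the disturbance.

\section{Stabilization of LPV time-delay systems with unmeasured parameters}

\subsection{Preliminaries}

Consider the system
\begin{equation*}
\Sigma_s:\quad\left\{\begin{array}{lll}
\dot x(t)&=&\sum_{i=0}^q A_i(\rho)x(t-d_i(t))+B(\rho)u(t)+E(\rho)w(t)\\[1mm]
y(t)&=&C(\rho)x(t)+E_y(\rho)w(t)\\[1mm]
z(t)&=&\sum_{i=0}^q C_i(\rho)x(t-d_i(t))+D(\rho)u(t)+F(\rho)w(t),
\end{array}\right.
\end{equation*}
with state $x\in\R^n$, control $u$, disturbance $w$, measurement $y$, controlled output $z$ and continuous initial function $\phi$. The matrices are real and continuous on a compact set $\cP\subset\R^{n_\rho}$. The set $\mathscr{P}_{\ge T_D}$ consists of the piecewise constant trajectories in $\cP$ whose jumps are at least $T_D$ apart.

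The nominal delays $0=h_0<h_1<\dots<h_q=h$, $q\ge1$, are known. For $0\le\varepsilon\le h_1$, the set $\mathscr{D}_\varepsilon$ consists of the measurable delays with $d_0\equiv0$ and $|d_i(t)-h_i|\le\varepsilon$. A \emph{frozen plant} is $\Sigma_s$ with constant $\rho$, $d_i\equiv h_i$ and $w\equiv0$. Initial functions are given on $[-h,0]$ for frozen plants and on $[-2h,0]$ otherwise.

An \emph{unscheduled linear controller} is a causal linear map $u=\cK y$ that is bounded on every $\mathcal{L}_2(0,T)$ and does not depend on $\rho$. It may be time-varying and infinite-dimensional. The controllers that we construct have the special form
\begin{equation*}
\Sigma_c:\quad \dot\xi(t)=A_c(t)\xi(t)+B_c(t)y(t),\qquad u(t)=C_c(t)\xi(t),
\end{equation*}
with finite-dimensional $\xi$ and smooth periodic coefficients. They use neither $\rho$ nor its jump instants.

Let $\Lambda$ be the set of finite sums of nominal delays. It has finitely many points in each bounded interval. With $R=(sI-A_0)^{-1}$, the transfer function of a frozen plant is $\sum_{\tau\in\Lambda}G_\tau(s)e^{-s\tau}$, where
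\begin{equation}\label{eq:markov}
G_\tau(s)=\sum_{\substack{k\ge0,\ i_1,\dots,i_k\ge1\\ h_{i_1}+\dots+h_{i_k}=\tau}}CRA_{i_1}R\cdots A_{i_k}RB=\sum_{j\ge0}m_{\tau j}(\rho)\,s^{-j-1}.
\end{equation}
Its impulse response is therefore
\begin{equation}\label{eq:impulse}
g(t)=\sum_{\tau\in\Lambda}g_\tau(t-\tau),\qquad g_\tau(t)=\sum_{j\ge0}m_{\tau j}(\rho)\frac{t^j}{j!}\quad(t\ge0),\qquad g_\tau(t)=0\quad(t<0).
\end{equation}
The power series and their derivatives converge uniformly for $t$ bounded and $\rho\in\cP$.

The entries of $m_{\tau j}$ are called \emph{Markov parameters of weight $\tau$ and order $j$}. A \emph{Markov monomial} is a finite, possibly empty, product of Markov parameters, and its weight is the sum of their weights. We let $\cF_\tau$ be the uniform closure on $\cP$ of the span of the Markov monomials of weight at most $\tau$. Then $\cF_\tau\cF_{\tau'}\subset\cF_{\tau+\tau'}$.

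Fix $T\ge h$. An \emph{elementary operator} on $\mathcal{L}_2(0,T)$ has the form
\begin{equation}\label{eq:elem}
(W(\rho)y)(t)=f(\rho)\,v(t)\int_0^T\psi^T(\sigma)y(\sigma)\,d\sigma,\qquad \min\supp v>\tau+\max\supp\psi,
\end{equation}
where $f$ is a Markov monomial of weight $\tau$ and $v,\psi$ are smooth vector functions with compact support in $(0,T)$. Thus a coefficient of weight $\tau$ may be used only after a wait longer than $\tau$. Let $\cW_T$ be the closure of the finite sums of elementary operators in the norm $\max_\rho\|W(\rho)\|$. We use the same symbol for all input and output dimensions.

For a frozen plant we have
\[
y=\mathcal{O}\phi+\cG u\quad\text{on }(0,T),\qquad x_T=\mathcal{S}\phi+\mathcal{R}u,
\]
where $\cG$ is convolution with $g$. The four operators are bounded and norm continuous in $\rho$. For an unscheduled linear controller, $\|\cG\cK y\|^2_{\mathcal{L}_2(0,t)}\le c\int_0^t\|y\|^2_{\mathcal{L}_2(0,\sigma)}d\sigma$. Hence the loop is well posed and $(I-\cG\cK)^{-1}$ is bounded uniformly in $\rho$.

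\begin{proposition}\label{prop:alg}
(i) Products of elements of $\cW_T$ belong to $\cW_T$. If $W\in\cW_T$ is square, then $(I-W)^{-1}$ exists and $(I-W)^{-1}-I\in\cW_T$.

(ii) If $f\in\cF_\tau$ and $k(t,\sigma)$ is a square integrable kernel that vanishes for $t-\sigma<\tau$, then the operator with kernel $f(\rho)k(t,\sigma)$ belongs to $\cW_T$. In particular, $\cG\in\cW_T$.
\end{proposition}

\begin{pf}
(i) The product of two elementary operators is $ff'\langle\psi,v'\rangle\,v\langle\psi',\cdot\rangle$. If it is nonzero, the supports of $\psi$ and $v'$ meet. Then $\min\supp v>\tau+\tau'+\max\supp\psi'$, so the product is elementary.

Given $W$ and $\epsilon>0$, take a finite sum within $\epsilon$ of $W$. Split $(0,T)$ into intervals shorter than all the gaps between $\supp\psi$ and $\supp v$ in this sum. With respect to this splitting, $W$ is block lower triangular with diagonal blocks of norm at most $\epsilon$. Hence $\limsup_k(\max_\rho\|W^k\|)^{1/k}\le\epsilon$. As $\epsilon$ is arbitrary, the Neumann series converges in $\cW_T$.

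(ii) Approximate $f$ by combinations of Markov monomials of weight at most $\tau$. Approximate $k$ in $\mathcal{L}_2$ by sums of kernels $v(t)\psi^T(\sigma)$ supported in rectangles inside $\{t-\sigma>\tau\}$. For $\cG$, truncate the series in \eqref{eq:impulse}.
\end{pf}

The next proposition is the key step. It removes the parameter from any finite sum of elementary operators, at the price of an initial idle period.

\begin{proposition}\label{prop:probe}
Let $K$ be a finite sum of elementary operators whose Markov parameters have order at most $J$. Suppose that all its functions $v,\psi$ are supported in $(t_*,T)$, where $t_*=(J+1)h$. For every small $\delta>0$ there is a controller
\[
\dot\xi=B_c(t)y,\qquad u=C_c(t)\xi,\qquad \xi(0)=0,
\]
with $B_c,C_c$ smooth, compactly supported in $(t_*,T)$ and independent of $\rho$, that has the following property. For every frozen plant, the closed-loop state $x$ differs on $[0,T]$ from the one produced by $u=K(\rho)y$ by at most $c\sqrt\delta\,\|\phi\|$, where $c$ does not depend on $\delta$.
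\end{proposition}

\begin{pf}
\emph{Construction.} Take a term \eqref{eq:elem} of $K$, with $f=\mu_1\cdots\mu_k$ and $\mu_i$ a Markov parameter of weight $\tau_i$. By the support condition, there are probe times $\theta_1,\dots,\theta_k$ with
\[
\max\supp\psi<\theta_1,\qquad \theta_i+\tau_i<\theta_{i+1},\qquad \theta_k+\tau_k<\min\supp v .
\]
Do this for every term. The inequalities are strict, so we can also arrange that
\begin{equation}\label{eq:sep}
\theta+\tau\ne\theta'+\tau'\quad\text{for any two probes with times }\theta,\theta'\text{ and all }\tau,\tau'\in\Lambda\cap[0,T].
\end{equation}
Let $b_\delta\ge0$ be a smooth function with support in $[0,\delta]$ and integral one. The term receives scalar controller states $\xi_0,\dots,\xi_k$, which we call registers. The first obeys $\dot\xi_0=\psi^Ty$. If $\mu_i$ is the $(a,b)$ entry of $m_{\tau_ij}$, put $\vartheta_i=\theta_i+\tau_i$ and
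\begin{equation}\label{eq:read}
\dot\xi_i=\frac{(-1)^j}{\sqrt\delta}\Big[b_\delta^{(j)}(t-\vartheta_i-\delta)-b_\delta^{(j)}(t-\vartheta_i+\delta)\Big]y_a(t).
\end{equation}
For each $i\ge1$, the probe $\sqrt\delta\,b_\delta(t-\theta_i)\,\xi_{i-1}$ is added to the $b$th component of $u$. Finally $v(t)\xi_k$ is added to $u$. For small $\delta$, each register acts on the plant only after its own integration has ended. From now on $\xi_i$ denotes its final value.

\emph{Error estimate.} Let $\bar y$ be the output under $u=K(\rho)y$. We claim that
\begin{equation}\label{eq:claim}
\xi_i=\mu_1\cdots\mu_i\int_0^T\psi^T\bar y\,d\sigma+O(\sqrt\delta)\|\phi\|
\end{equation}
for all registers of all terms. We argue by induction on the time $t'$ at which the integration ends. Only registers completed before $t'$ act on the plant during $[0,t']$. By induction they satisfy \eqref{eq:claim}, and so they are $O(\|\phi\|)$. On $[0,t']$ the input thus differs from $K\bar y$ by $O(\sqrt\delta)\|\phi\|$ in $\mathcal{L}_1$, and $y-\bar y=O(\sqrt\delta)\|\phi\|$ uniformly. This proves \eqref{eq:claim} when $i=0$.

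Let $i\ge1$. On the window $[\vartheta_i-\delta,\vartheta_i+2\delta]$, write
\[
y_a(t)=\sqrt\delta\,\xi_{i-1}\big(b_\delta*[g_{\tau_i}]_{ab}\big)(t-\vartheta_i)+y^{\rm reg}(t).
\]
The remainder $y^{\rm reg}$ has three kinds of terms.
\begin{itemize}
\item The free response. By the method of steps it is of class $C^{J+1}$ for $t\ge Jh$.
\item Responses to the inputs $v(t)\xi_k$. These are multiples of the fixed smooth functions $g*v$.
\item All other echoes of probes. Each is a register times $\sqrt\delta\,(b_\delta*[g_{\tau'}]_{ab'})(t-\theta'-\tau')$ with $\theta'+\tau'\ne\vartheta_i$, by \eqref{eq:sep}. For small $\delta$, such a term vanishes on the window or involves only the smooth part of $g_{\tau'}$.
\end{itemize}
Hence the derivatives of $y^{\rm reg}$ up to order $J+1$ are $O(\|\phi\|)$ on the window, uniformly in $\delta$.

After integration by parts, \eqref{eq:read} says that $\sqrt\delta\,\xi_i$ is an average of $y_a^{(j)}$ over $[\vartheta_i+\delta,\vartheta_i+2\delta]$ minus an average over $[\vartheta_i-\delta,\vartheta_i]$. The remainder contributes $O(\delta)\|\phi\|$ to this difference. The first term of $y_a$ vanishes on the earlier interval. On the later interval its $j$th derivative is $\sqrt\delta\,\xi_{i-1}(\mu_i+O(\delta))$. Therefore $\xi_i=\mu_i\xi_{i-1}+O(\sqrt\delta)\|\phi\|$, which proves \eqref{eq:claim}.

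It follows that the two inputs differ by $O(\sqrt\delta)\|\phi\|$ in $\mathcal{L}_1(0,T)$. The estimate for $x$ follows.
\end{pf}

\subsection{Dwell-time based stabilization with finite $\mathcal{L}_2$-gain}

For $T\ge h$, define
\begin{equation}\label{eq:pi}
\pi(T)=\inf_{Q\in\cW_T}\ \max_{\rho\in\cP}\ \big\|\mathcal{S}(\rho)+\mathcal{R}(\rho)Q(\rho)\mathcal{O}(\rho)\big\|.
\end{equation}
This is the infimum of a convex function over a linear space.

\begin{theorem}\label{thm1}
For every $\alpha\ge0$, the following statements are equivalent.
\begin{itemize}
\item[(a)] There are an unscheduled linear controller and constants $c>0$, $\beta>\alpha$ such that every frozen plant satisfies $|x(t)|\le ce^{-\beta t}\|\phi\|$ in closed loop.
\item[(b)] $\pi(T)<e^{-\alpha T}$ for some $T\ge h$.
\item[(c)] There are a periodic controller $\Sigma_c$ and constants $T_D,\varepsilon,c,\gamma>0$, $\beta>\alpha$ such that, for all $\rho\in\mathscr{P}_{\ge T_D}$ and all delays in $\mathscr{D}_\varepsilon$, the closed loop $(\Sigma_s,\Sigma_c)$ satisfies
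\[
|x(t)|+|\xi(t)|\le ce^{-\beta t}\big(\|\phi\|+|\xi(0)|\big)\quad\text{when }w\equiv0,
\]
and $\|z\|_{\mathcal{L}_2}\le\gamma\|w\|_{\mathcal{L}_2}$ for zero initial data.
\end{itemize}
\end{theorem}

\begin{pf}
Clearly (c) implies (a). Under a feedback $u=Ky$ we have
\begin{equation}\label{eq:youla}
x_T=(\mathcal{S}+\mathcal{R}Q\mathcal{O})\phi,\qquad Q=K(I-\cG K)^{-1},\qquad K=(I+Q\cG)^{-1}Q .
\end{equation}
By Proposition~\ref{prop:alg}, the map $K\mapsto Q$ is a homeomorphism of $\cW_T$.

\emph{(a) implies (b).} Choose $T\ge h$ with $ce^{-\beta(T-h)}<e^{-\alpha T}$. Let $(M_\epsilon u)(t)=\epsilon^{-1}\int_{t-\epsilon}^tu$, with $u=0$ at negative times. The operator $M_\epsilon\cK$ is causal and Hilbert--Schmidt, so it belongs to $\cW_T$ by Proposition~\ref{prop:alg}(ii).

If $x$ is the response to $u$ from rest, the response to $M_\epsilon u$ is $M_\epsilon x$. Moreover $\|x-M_\epsilon x\|_\infty\le\sqrt\epsilon\,\|\dot x\|_{\mathcal{L}_2}\le c\sqrt\epsilon\,\|u\|_{\mathcal{L}_2}$. Hence $\cG M_\epsilon\to\cG$ and $\mathcal{R}M_\epsilon\to\mathcal{R}$ in norm, uniformly in $\rho$. The closed-loop map $\phi\mapsto x_T$ for $M_\epsilon\cK$ thus converges uniformly to the one for $\cK$. This gives (b).

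\emph{(b) implies (c). Step 1: frozen plants.} By \eqref{eq:youla} and density, there is a finite sum $K_0$ of elementary operators under which $\|x_T\|\le\theta\|\phi\|$ for all $\rho$, with $\theta<e^{-\alpha T}$. Let $J$ bound the orders of its Markov parameters, and put $t_*=(J+1)h$. Apply $u=0$ on $(0,t_*)$, and then $K_0$ on $k$ consecutive intervals of length $T$. At time $T'=t_*+kT$ this gives $\|x_{T'}\|\le c_*\theta^k\|\phi\|$, with $c_*$ independent of $k$. Fix $k$ so large that $c_*\theta^k<e^{-\alpha T'}$.

Proposition~\ref{prop:probe} applies on $(0,T')$. With $\delta$ small and fixed, it gives $B_c,C_c$ such that, for $\xi(0)=0$ and all $\rho$,
\[
\|x_{T'}\|\le\theta_1\|\phi\|,\qquad |\xi(T')|\le c_1\|\phi\|,\qquad \theta_1<e^{-\alpha T'} .
\]
Put $A_c(t)=-\lambda a(t)I$, where $a\ge0$ is smooth, has integral one and is supported in $(0,t_*)$. Extend the three coefficients with period $T'$. Since $B_c$ and $C_c$ vanish on $(0,t_*)$, the only effect of $A_c$ is to replace $\xi(0)$ by $e^{-\lambda}\xi(0)$.

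In the norm $\|\phi\|+\kappa|\xi|$, $0<\kappa\le1$, the map over one period has norm at most $\theta_1+\kappa c_1+ce^{-\lambda}/\kappa$. Choosing $\kappa$ small and then $\lambda$ large makes this less than $e^{-\alpha T'}$. Write $\zeta=(x,\xi)$ and $\|\zeta_t\|=\|x_t\|+|\xi(t)|$. Using Gronwall's inequality on incomplete periods, we obtain $c_0\ge1$ and $\beta_0>\alpha$ with
\begin{equation}\label{eq:frozen}
\|\zeta_t\|\le c_0e^{-\beta_0(t-\sigma)}\|\zeta_\sigma\|,\qquad t\ge\sigma\ge0,
\end{equation}
for all frozen plants.

\emph{Step 2: jumps.} A trajectory in $\mathscr{P}_{\ge T_D}$ has at most $1+(t-\sigma)/T_D$ jumps in $(\sigma,t)$. Applying \eqref{eq:frozen} between jumps gives the same estimate with constant $c_0^2$ and rate $\beta_1=\beta_0-(\log c_0)/T_D$. Choose $T_D$ so that $\beta_1>\alpha$, and fix $\beta\in(\alpha,\beta_1)$.

\emph{Step 3: disturbances and delay variations.} Regard $w$ and
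\[
p(t)=\sum_{i\ge1}A_i(\rho(t))\big[x(t-d_i(t))-x(t-h_i)\big]
\]
as additive inputs to the loop with nominal delays. The fundamental solution of that loop has continuous segments after time $h$. By Step 2 it is therefore bounded by $ce^{-\beta_1(t-\sigma)}$.

For $\nu\in\{0,\beta\}$, let $\|f\|_\nu$ be the norm of $e^{\nu t}f(t)$ in $\mathcal{L}_2(0,t_1)$, with $t_1$ arbitrary. Put $N_0=\|\phi\|+|\xi(0)|$. The variation-of-constants formula (\cite{hv93}, Chapter~6), Young's inequality and the differential equation give
\[
\|\zeta\|_\nu+\|\dot\zeta\|_\nu\le c\big(N_0+\|w\|_\nu+\|p\|_\nu\big).
\]
For $t\ge2h$ we have
\begin{equation}\label{eq:jitter}
|x(t-d_i(t))-x(t-h_i)|\le\int_{h_i-\varepsilon}^{h_i+\varepsilon}|\dot x(t-\sigma)|\,d\sigma .
\end{equation}
Minkowski's inequality, with Gronwall's inequality on $[0,2h]$, yields $\|p\|_\nu\le c\varepsilon\|\dot x\|_\nu+c(N_0+\|w\|_\nu)$. The constants do not depend on $\varepsilon$ or $t_1$. For small $\varepsilon$ we conclude that
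\[
\|\zeta\|_\nu+\|\dot\zeta\|_\nu\le c\big(N_0+\|w\|_\nu\big).
\]
For $\nu=\beta$ and $w\equiv0$, this bounds $e^{\beta t}\zeta$ and its derivative in $\mathcal{L}_2$, and hence bounds $e^{\beta t}\zeta$ pointwise. For $\nu=0$ and $N_0=0$, together with \eqref{eq:jitter}, it bounds $z$ in $\mathcal{L}_2$.
\end{pf}

\begin{remark}
Restricting $Q$ in \eqref{eq:pi} to the span of finitely many elementary operators gives a convex problem in finitely many variables. One of these problems certifies (b) whenever a controller exists. Also, a clock that is reset at the jumps of $\rho$, as in \cite{za20}, is simply the time $t$ when $\rho$ is constant. Knowledge of the jump instants therefore does not relax condition (b).
\end{remark}

\section{A rank condition and the optimal decay rate}

\subsection{Preliminaries}

A \emph{complex plant} is a tuple $\hat\Pi=(\hat A_0,\dots,\hat A_q,\hat B,\hat C)$ of complex matrices with the same sizes as $\Pi(\rho)=(A_0,\dots,A_q,B,C)(\rho)$. Put $\hat\Delta(s)=sI-\sum_i\hat A_ie^{-sh_i}$. We call $s\in\mathbb{C}$ a \emph{hidden mode} of $\hat\Pi$ if
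\[
\rank\begin{bmatrix}\hat\Delta(s)&\hat B\end{bmatrix}<n\qquad\text{or}\qquad \rank\begin{bmatrix}\hat\Delta(s)\\ \hat C\end{bmatrix}<n .
\]
Give the entries of $\hat A_i$ the weight $h_i$, and those of $\hat B$ and $\hat C$ the weight zero. The weight of a polynomial in these entries is the largest total weight of its monomials. The \emph{weighted Green function} of the family is
\[
V(\hat\Pi)=\sup\Big\{\tfrac1\tau\log|p(\hat\Pi)|:\ \tau>0,\ p\text{ of weight at most }\tau,\ \max_{\rho\in\cP}|p(\Pi(\rho))|\le1\Big\}.
\]
It takes values in $[0,+\infty]$ and vanishes on the family. If $V(\hat\Pi)<\infty$ and $p$ has weight at most $\tau$, the definition gives the Bernstein--Walsh inequality
\begin{equation}\label{eq:bw}
|p(\hat\Pi)|\le e^{\tau V(\hat\Pi)}\max_{\rho\in\cP}|p(\Pi(\rho))| .
\end{equation}

The sufficiency part of the next theorem needs each plant matrix to be identifiable from the impulse response as soon as it acts.

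\begin{assumption}\label{ass}
The entries of $B$ and $C$ belong to $\cF_0$, and those of $A_i$ belong to $\cF_{h_i}$ for $i=0,\dots,q$.
\end{assumption}

\begin{proposition}\label{prop:id}
Assumption~\ref{ass} holds under the following two conditions.
\begin{itemize}
\item[(i)] On $\cP$, the transfer function $G_0=CRB$ determines $(A_0,B,C)$.
\item[(ii)] For each $i\ge1$ there is a subspace $\mathcal{V}_i$ that contains all differences $A_i(\rho)-A_i(\eta)$ and on which $X\mapsto CRXRB$ is injective for every $\rho$.
\end{itemize}
In particular, it holds if $C=I$ and $(A_0(\rho),B(\rho))$ is controllable for every $\rho$.
\end{proposition}

\begin{pf}
By the Stone--Weierstrass theorem, $\cF_0$ consists of all continuous functions on $\cP$ that depend on $\rho$ only through $G_0$. By (i), these include the entries of $A_0$, $B$ and $C$.

Proceed by induction on $i\ge1$. Let $\mathcal{M}(\rho)X$ collect the first $2n$ coefficients of the expansion of $CRXRB$ in powers of $s^{-1}$. This transfer function has a realization of order $2n$, so $\mathcal{M}(\rho)$ is injective on $\mathcal{V}_i$. The entries of $\mathcal{M}$, and of the pseudoinverse $\mathcal{M}^+$ of its restriction to $\mathcal{V}_i$, belong to $\cF_0$.

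By \eqref{eq:markov}, $G_{h_i}-CRA_iRB$ is a sum of terms of total weight $h_i$ that involve only matrices $A_l$ with $l<i$. By induction, the entries of $\mathcal{M}(\rho)A_i(\rho)$ therefore belong to $\cF_{h_i}$. For a fixed $\rho_0$, so do those of
\[
A_i(\rho)=A_i(\rho_0)+\mathcal{M}^+(\rho)\big[\mathcal{M}(\rho)A_i(\rho)-\mathcal{M}(\rho)A_i(\rho_0)\big].
\]
Finally, let $C=I$ and let $(A_0,B)$ be controllable. The matrices $A_0^jB$ then determine $(A_0,B)$, and $RXRB\equiv0$ forces $X=0$.
\end{pf}

\subsection{Main result}

\begin{theorem}\label{thm2}
Let $\alpha\ge0$ and consider the condition
\begin{itemize}
\item[(d)] every hidden mode $s$ of every complex plant $\hat\Pi$ satisfies $\re s+\alpha<V(\hat\Pi)$.
\end{itemize}
Statements (a)--(c) of Theorem~\ref{thm1} always imply (d). Under Assumption~\ref{ass} they are equivalent to (d). In that case, with $\inf\emptyset=+\infty$, they hold if and only if $\alpha<\alpha^\star$, where $\alpha^\star$ is given by \eqref{eq:rate}.
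\end{theorem}

\begin{pf}
\emph{(a) implies (d).} Let $V(\hat\Pi)<\infty$. Connect the controller $\cK$ of (a), extended to complex signals, to $\hat\Pi$. The solution is the limit of Picard iterates that equal $\phi$ on $[-h,0]$. For $t\ge0$ they are given by $x^0(t)=\phi(0)$ and
\[
x^{k+1}(t)=\phi(0)+\int_0^t\Big[\sum_i\hat A_ix^k(\sigma-h_i)+\hat B(\cK\hat Cx^k)(\sigma)\Big]d\sigma .
\]
On a bounded time interval, $e_k(t)=\max_{[0,t]}|x^{k+1}-x^k|^2$ satisfies $e_k(t)\le c\int_0^te_{k-1}$. Hence the iterates converge uniformly on bounded sets of times and of complex plants.

Each $x^k(t)$ is a polynomial in the entries of $\hat\Pi$. By induction on $k$, the coefficient of a nonconstant monomial of weight $\tau$ vanishes for $t\le\max\{0,\tau-h\}$. Indeed, a factor from $\hat A_i$ adds $h_i$ to the weight and delays the coefficient by $h_i$, while $\cK$ is causal and $\hat B,\hat C$ add no weight. So $x^k(t)$ has weight at most $t+h$. Apply \eqref{eq:bw} to each component and let $k\to\infty$. By (a), the closed loop of the complex plant satisfies
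\begin{equation}\label{eq:growth}
|x(t)|\le c\,e^{(t+h)V(\hat\Pi)-\beta t}\|\phi\|.
\end{equation}

Let $s$ be a hidden mode. If $\hat\Delta(s)v=0$ and $\hat Cv=0$ with $v\ne0$, then $x(t)=e^{st}v$ is a closed-loop solution with $y=0$ and $u=0$. If $v^T\hat\Delta(s)=0$ and $v^T\hat B=0$ with $v\ne0$, then
\[
\Xi(t)=v^T\Big[x(t)+\sum_{i\ge1}\int_{t-h_i}^te^{s(t-\sigma-h_i)}\hat A_ix(\sigma)\,d\sigma\Big]
\]
satisfies $\dot\Xi=s\Xi$ for every input, and $\phi$ can be chosen with $\Xi(0)\ne0$. In both cases \eqref{eq:growth} gives
\begin{equation}\label{eq:margin}
\re s\le V(\hat\Pi)-\beta .
\end{equation}
This proves (d).

\emph{(d) implies (b). Step 1: an algebra of transfer functions.} Put $r=1/(s+\alpha+1)$ and $\Omega=\{\re s\ge-\alpha\}\times\cP$. Let $\cB_0$ be the real algebra of functions on $\Omega$ generated by $r$ and by all functions $e^{-s\tau}p(\Pi(\rho))$, where $\tau\ge0$ and $p$ is a real polynomial of weight at most $\tau$. Let $\cB$ be the uniform closure of its complex span. This is a commutative unital Banach algebra. Define the matrices over $\cB_0$
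\[
H=(\alpha+1)I+\sum_iA_ie^{-sh_i},\qquad \Gamma=I-rH=r\Big(sI-\sum_iA_ie^{-sh_i}\Big).
\]
We claim that, for every character $\chi$ of $\cB$,
\begin{equation}\label{eq:char}
\rank\chi\big(\begin{bmatrix}\Gamma&rB\end{bmatrix}\big)=n,\qquad \rank\chi\Big(\begin{bmatrix}\Gamma\\ rC\end{bmatrix}\Big)=n .
\end{equation}
If $\chi(r)=0$, then $\chi(\Gamma)=I$ and the claim holds.

Suppose $\chi(r)\ne0$. Characters have norm one and $|r-\frac12|\le\frac12$ on $\Omega$, so $\chi(r)=1/(s_0+\alpha+1)$ for some $s_0$ with $\re s_0\ge-\alpha$. As a function of $r$, the product $re^{-s\tau}$ is holomorphic in the disc $|r-\frac12|<\frac12$ and continuous on its closure. It is thus a uniform limit of polynomials in $r$, and we get $\chi(e^{-s\tau})=e^{-s_0\tau}$. Define a complex plant $\hat\Pi$ by
\[
\hat A_i=e^{s_0h_i}\chi(e^{-sh_i}A_i),\qquad \hat B=\chi(B),\qquad \hat C=\chi(C).
\]
Let $p$ have weight at most $\tau$ and modulus at most one on the family. By multiplicativity,
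\[
|e^{-s_0\tau}p(\hat\Pi)|=\big|\chi\big(e^{-s\tau}p(\Pi(\rho))\big)\big|\le e^{\alpha\tau}.
\]
Hence $V(\hat\Pi)\le\re s_0+\alpha$. By (d), $s_0$ is not a hidden mode of $\hat\Pi$. Since $\chi(\Gamma)=\chi(r)\hat\Delta(s_0)$, this proves \eqref{eq:char}.

\emph{Step 2: B\'ezout identities.} Every maximal ideal of $\cB$ is the kernel of a character (\cite{rudin91}, Chapter~11). By \eqref{eq:char}, the $n\times n$ minors of $[\Gamma\ \ rB]$ therefore generate $\cB$ as an ideal. By Cramer's rule this matrix has a right inverse over $\cB$.

Approximate the inverse in the complex span of $\cB_0$. Then average it with its image under the isometry $f(s,\rho)\mapsto\overline{f(\bar s,\rho)}$, which fixes $\cB_0$. The same argument applies to the second matrix in \eqref{eq:char}. We obtain matrices over $\cB_0$ with
\[
\Gamma X_0-rBU_0=I-Z_1,\qquad Y_0\Gamma-rL_0C=I-Z_2,
\]
and with $|rZ_1H|\le\frac14$ and $|rHZ_2|\le\frac14$ on $\Omega$.

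Each element of $\cB_0$ is holomorphic in $s$ and bounded, together with its derivative, on $\{\re s>-\alpha-\frac12\}\times\cP$. So there is $\beta\in(\alpha,\alpha+\frac12)$ such that both norms are at most $\frac12$ for $\re s\ge-\beta$. The matrices
\begin{align*}
X&=(I+rX_0H)(I-rZ_1H)^{-1}, & U&=rU_0H(I-rZ_1H)^{-1},\\
Y&=(I-rHZ_2)^{-1}(I+rHY_0), & L&=(I-rHZ_2)^{-1}rHL_0
\end{align*}
are holomorphic and bounded on this half-plane, uniformly in $\rho$. Using $\Gamma=I-rH$, one checks that
\begin{equation}\label{eq:bezout}
\Gamma X-rBU=I,\qquad Y\Gamma-rLC=I .
\end{equation}

\emph{Step 3: a feasible point of \eqref{eq:pi}.} By Assumption~\ref{ass}, $p(\Pi(\cdot))\in\cF_\tau$ whenever the real polynomial $p$ has weight at most $\tau$. By Proposition~\ref{prop:alg}(ii), for each $b\in\cB_0$ the convolution operator with transfer function $rb$ belongs to $\cW_T$, for every $T$. By Proposition~\ref{prop:alg}(i), so do $U$, $L$ and
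\[
Q=-rU\Gamma L .
\]
Apply $u=Q\mathcal{O}\phi$ to a frozen plant. In the Laplace domain, the plant reads $\Gamma x=rBu+rf$ and the free output is $rC\Gamma^{-1}f$, where
\[
f(s)=\phi(0)+\sum_{i\ge1}A_i\int_0^{h_i}e^{-st}\phi(t-h_i)\,dt .
\]
The second identity in \eqref{eq:bezout} gives $I-\Gamma Y=-r\Gamma LC\Gamma^{-1}$. Hence $u=Uv$ with $v=r(I-\Gamma Y)f$. The first identity then gives
\[
x=\Gamma^{-1}\big(rf+\Gamma Xv-v\big)=Xv+rYf .
\]
On $\re s\ge-\beta$, the transforms of $x$ and $u$ are thus holomorphic and bounded by $c|r|\,\|\phi\|$. By the Paley--Wiener theorem, $e^{\beta t}x$ and $e^{\beta t}u$ have $\mathcal{L}_2$-norm at most $c\|\phi\|$. By the differential equation, so does $e^{\beta t}\dot x$. Hence $|x(t)|\le ce^{-\beta t}\|\phi\|$ for all $\rho$, and (b) holds for large $T$.

Finally, $\alpha<\alpha^\star$ implies (d), while (a) implies $\alpha<\beta\le\alpha^\star$ by \eqref{eq:margin}.
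\end{pf}

Two cases make the test explicit. In the first, the parameter is visible without delay and scheduling is superfluous.

\begin{corollary}\label{cor1}
Let Assumption~\ref{ass} hold, and suppose that $(A_0,B,C)(\rho)$ determines $\Pi(\rho)$. Then (a)--(c) hold if and only if no frozen plant has a hidden mode with $\re s\ge-\alpha$.
\end{corollary}

\begin{pf}
It suffices to show that $V(\hat\Pi)<\infty$ only on the family. Apply \eqref{eq:bw} to polynomials of weight zero and let $\tau\to0$. By the Stone--Weierstrass theorem, evaluation at $\hat\Pi$ extends to a character of the algebra of continuous functions on the compact set of real triples $(A_0,B,C)(\rho)$. Hence $(\hat A_0,\hat B,\hat C)=(A_0,B,C)(\rho_0)$ for some $\rho_0$.

On the family, each entry $a$ of $A_i$ is a uniform limit of polynomials $p_k$ of weight zero. Applying \eqref{eq:bw} to $a-p_k$ gives $\hat A_i=A_i(\rho_0)$.
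\end{pf}

In the second case, the parameters act only through the delayed terms. For an interval $[\underline\rho_k,\bar\rho_k]$ with $\underline\rho_k<\bar\rho_k$, define
\[
\omega_k(\theta)=\log\big|\vartheta+\sqrt{\vartheta^2-1}\big|,\qquad \vartheta=\frac{2\theta-\underline\rho_k-\bar\rho_k}{\bar\rho_k-\underline\rho_k},
\]
with the branch for which $\omega_k\ge0$. The set $\{\omega_k\le l\}$ is the filled ellipse with foci $\underline\rho_k,\bar\rho_k$ and semi-major axis $\frac12(\bar\rho_k-\underline\rho_k)\cosh l$.

\begin{corollary}\label{cor2}
Let $\cP=\prod_k[\underline\rho_k,\bar\rho_k]$, and let $A_0,B,C$ be constant. Suppose that $\Pi$ is affine and injective in $\rho$, that each $\rho_k$ enters a single matrix $A_{i(k)}$, and that Assumption~\ref{ass} holds. Then
\[
\alpha^\star=\inf\Big\{\max_k\frac{\omega_k(\theta_k)}{h_{i(k)}}-\re s:\ \theta\in\mathbb{C}^{n_\rho},\ s\text{ a hidden mode of }\Pi(\theta)\Big\}.
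\]
\end{corollary}

\begin{pf}
By \eqref{eq:bw}, a plant with finite $V$ satisfies every affine equation that holds on the family. It is therefore of the form $\Pi(\theta)$. Each $\theta_k$ is an affine function of the entries of $A_{i(k)}$, so we may work with polynomials in $\theta$, giving $\theta_k$ the weight $h_{i(k)}$. Let $V_0=\max_k\omega_k(\theta_k)/h_{i(k)}$. Chebyshev polynomials in a single variable show that $V(\Pi(\theta))\ge V_0$.

Conversely, let $p$ have weight at most $\tau$ and satisfy $|p|\le1$ on $\cP$. Expand it in products of Chebyshev polynomials. There are at most $(1+\tau/h_1)^{n_\rho}$ terms. Each coefficient has modulus at most $2^{n_\rho}$, and each product has modulus at most $e^{\tau V_0}$ at $\theta$. Applying the resulting bound to $p^N$ and letting $N\to\infty$ gives $|p(\theta)|\le e^{\tau V_0}$.
\end{pf}

\begin{remark}
The class of time-varying delays in \cite{za20} contains every constant delay in an interval. Condition (d), at each positive delay in that interval, is therefore necessary for unscheduled linear exponential stabilization over that class.
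\end{remark}

\section{Illustrations}

The first example needs no scheduling. The second has an exact threshold beyond which unscheduled linear control fails, and the third transfers this threshold to networks. In all three the state is measured and the delay-free part is controllable, so Assumption~\ref{ass} holds by Proposition~\ref{prop:id}.

\subsection{Example 1: Illustration of Corollary~\ref{cor1}}

The second example of \cite{za20} has $\cP=[0,1]$ and
\[
A_0=\begin{bmatrix}2-\rho&-0.5-0.5\rho\\-1&-2+0.1\rho\end{bmatrix},\qquad
A_1=\begin{bmatrix}-1&0\\0.05-0.45\rho&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.
\]
The matrix $A_0$ determines $\rho$. At a hidden mode the second row of the characteristic matrix must vanish. Its first entry is $1-(0.05-0.45\rho)e^{-sh}$, which is nonzero for $\re s\ge0$. Hence, for every known nominal delay $h>0$, an unscheduled periodic controller stabilizes this system with finite $\mathcal{L}_2$-gain once the dwell-time is long enough.

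\subsection{Example 2: Illustration of Corollary~\ref{cor2}}

Let $a>0$ and consider
\begin{equation}\label{eq:ex2}
\dot x_1(t)=ax_1(t)+x_2(t)+\sum_{i=1}^q\rho_ix_2(t-h_i),\qquad \dot x_2(t)=u(t),\qquad \rho_i\in[0,\bar\rho_i].
\end{equation}
The plant $\Pi(\theta)$ has a hidden mode if and only if $\sum_i\theta_ie^{-ah_i}=-1$, and the mode is then $s=a$. This never happens on $\cP$. Every frozen plant is thus spectrally controllable and can be given any decay rate by a controller designed for it.

Condition (d) requires that $\sum_i\theta_ie^{-ah_i}\ne-1$ whenever each $\theta_i$ lies in the ellipse $\{\omega_i\le(a+\alpha)h_i\}$. The values of this sum form a compact convex set that contains $0$ and is symmetric about the real axis. The leftmost point of the $i$th ellipse is $-\bar\rho_i\sinh^2((a+\alpha)h_i/2)$. Hence (a)--(c) hold if and only if
\[
\sum_{i=1}^q\bar\rho_i\,e^{-ah_i}\sinh^2\frac{(a+\alpha)h_i}{2}<1 .
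\]
In particular, an unscheduled linear controller that exponentially stabilizes the family exists if and only if
\begin{equation}\label{eq:threshold}
\sum_{i=1}^q\bar\rho_i\big(1-e^{-ah_i}\big)^2<4 .
\end{equation}
When \eqref{eq:threshold} fails, no amount of memory, time variation or dwell-time helps a linear controller.

\begin{remark}
Assumption~\ref{ass} cannot be removed from Theorem~\ref{thm2}. Take $q=1$, let \eqref{eq:threshold} fail, and append the measured state $\dot x_3=-(1+\rho)x_3$. Now $A_0$ determines $\rho$, so $V$ is infinite off the family by the proof of Corollary~\ref{cor1}. Thus (d) holds with $\alpha=0$. But solutions with $x_3\equiv0$ reproduce \eqref{eq:ex2}, so (a) fails. Theorem~\ref{thm1} still applies to this system.
\end{remark}

\subsection{Example 3: Decentralized control of multi-agent systems}

Consider $N$ agents
\[
\dot x_1^k(t)=ax_1^k(t)+x_2^k(t)+\sum_{l=1}^N\mathcal{L}_{kl}(t)\,x_2^l(t-h),\qquad \dot x_2^k(t)=u^k(t).
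\]
The matrix $\mathcal{L}(t)$ switches among commuting symmetric Laplacians with spectrum in $[0,\bar\rho]$. Each agent runs the same linear controller on its own state. An orthogonal change of coordinates splits the closed loop into copies of \eqref{eq:ex2} with $q=1$.

If $\bar\rho(1-e^{-ah})^2<4$, Theorem~\ref{thm1} gives one periodic controller and one dwell-time that work for all these networks, whatever $N$ is. Conversely, every $\rho\in[0,\bar\rho]$ is a Laplacian eigenvalue of a weighted graph with two nodes. If the inequality fails, no such controller gives a uniform exponential estimate, even for fixed networks of two agents.

\section{Concluding Remarks}

For LPV systems with known pointwise state delays and slowly switching parameters, we have given a necessary and sufficient convex condition for stabilization by an unscheduled linear controller. Periodic finite-dimensional controllers are enough. Under Assumption~\ref{ass}, the condition is a rank test on complex plants and the best decay rate is \eqref{eq:rate}.

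The probing construction uses large gains, so it establishes what is achievable and is not meant as a practical design. The smallest dwell-time and the smallest $\mathcal{L}_2$-gain attainable without scheduling remain open. So do the corresponding tests for distributed delays and for state delays that vary over a large range.

\begin{thebibliography}{99}

\bibitem[Bamieh and Voulgaris(2005)]{bv05}
B.~Bamieh and P.~G. Voulgaris. A convex characterization of distributed control problems in spatially invariant systems with communication constraints. \emph{Systems \& Control Letters}, 54:575--583, 2005.

\bibitem[Blondel and Gevers(1993)]{bg93}
V.~Blondel and M.~Gevers. Simultaneous stabilizability of three linear systems is rationally undecidable. \emph{Mathematics of Control, Signals, and Systems}, 6:135--145, 1993.

\bibitem[Bos and Levenberg(2018)]{bl18}
L.~Bos and N.~Levenberg. Bernstein--Walsh theory associated to convex bodies and applications to multivariate approximation theory. \emph{Computational Methods and Function Theory}, 18:361--388, 2018.

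\bibitem[Briat(2015)]{briat15}
C.~Briat. Stability analysis and control of a class of LPV systems with piecewise constant parameters. \emph{Systems \& Control Letters}, 82:10--17, 2015.

\bibitem[Briat et~al.(2026)]{bfp26}
C.~Briat, F.~Ferrante, and C.~Prieur. Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions. arXiv:2607.17260, 2026.

\bibitem[Driscoll et~al.(1998)]{dtt98}
T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Review}, 40:547--578, 1998.

\bibitem[Hale and Verduyn~Lunel(1993)]{hv93}
J.~K. Hale and S.~M. Verduyn~Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem[Khargonekar et~al.(1985)]{kpt85}
P.~P. Khargonekar, K.~Poolla, and A.~Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. \emph{IEEE Transactions on Automatic Control}, 30:1088--1096, 1985.

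\bibitem[Luo and Miller(2002)]{lm02}
L.~Luo and D.~E. Miller. Near optimal LQR performance for uncertain first order systems. In \emph{Proceedings of MTNS}, 2002.

\bibitem[Miller(2006)]{miller06}
D.~E. Miller. Near optimal LQR performance for a compact set of plants. \emph{IEEE Transactions on Automatic Control}, 51:1423--1439, 2006.

\bibitem[Miller and Davison(2005)]{md05}
D.~E. Miller and D.~E. Davison. Stabilization in the presence of an uncertain arbitrarily large delay. \emph{IEEE Transactions on Automatic Control}, 50:1074--1089, 2005.

\bibitem[Pandolfi(1975)]{pandolfi75}
L.~Pandolfi. On feedback stabilization of functional differential equations. \emph{Bollettino dell'Unione Matematica Italiana}, 11:626--635, 1975.

\bibitem[Rotkowitz and Lall(2006)]{rl06}
M.~Rotkowitz and S.~Lall. A characterization of convex problems in decentralized control. \emph{IEEE Transactions on Automatic Control}, 51:274--286, 2006.

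\bibitem[Rudin(1991)]{rudin91}
W.~Rudin. \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem[Shakouri et~al.(2026)]{shw26}
A.~Shakouri, M.~Heidema, and H.~J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

\bibitem[Siciak(1962)]{siciak62}
J.~Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. \emph{Transactions of the American Mathematical Society}, 105:322--357, 1962.

\bibitem[Vale(2009)]{vale09}
J.~Vale. \emph{Stability and Performance for Two Classes of Time-Varying Uncertain Plants}. PhD thesis, University of Waterloo, 2009.

\bibitem[Vidyasagar(1985)]{vid85}
M.~Vidyasagar. \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\bibitem[Wu(2026)]{wu26}
F.~Wu. IQC-based output-feedback control of LPV systems with time-varying input delays. arXiv:2603.07453, 2026.

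\bibitem[Zakwan and Ahmed(2020)]{za20}
M.~Zakwan and S.~Ahmed. Dwell-time based stability analysis and $\mathcal{L}_2$ control of LPV systems with piecewise constant parameters and delay. arXiv preprint, February 2020.

\end{thebibliography}

\end{document}
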